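\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{recall}[1]{\par\medskip\noindent\textbf{Theorem~\ref{#1}.}\itshape}{\par\medskip}
\newcommand{\myparagraph}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\homo}{\mathrm{H}}
\newcommand{\Dg}{\mathrm{Dg}}
\newcommand{\Pt}{\mathrm{Pt}}
\newcommand{\pt}{\mathrm{pt}}
\newcommand{\crit}{\mathrm{crit}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}

\title{The Sparse Core of Extended Persistence:\\ Localized Topological Features in Subcubic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extended persistence diagrams of vicinity graphs give graph neural networks information that message passing misses, but computing one diagram per node is expensive, especially when the filter function is learned. We determine how much of a diagram lies beyond message passing, and use the answer to reduce this cost. For every graph with $n$ nodes and every filter on its nodes, the diagram equals that of a subgraph with at most $\log_2(n!)$ edges, plus one point for each other edge that only repeats the filter values at its two ends. The bound is asymptotically sharp, including the constant. We then compute the diagram of a graph with $m$ edges in optimal expected time $O(m+n\log n)$, improving on $O(m\log n)$. Finally, we show that computing the diagrams of all $n$ vicinity graphs in this compressed form, with their vectorizations and gradients, is equivalent up to polylogarithmic factors to one layer of threshold-gated message passing run from $n$ roots. This gives the first truly subcubic algorithms for the problem: $O(n^{2.69})$ time for arbitrary filters, $O(n^{2.53})$ for one learned filter shared by all vicinities, and matrix multiplication time for hop distances.\\
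\textbf{Keywords:} Extended Persistent Homology, Graph Neural Network, Expressive Power, Sparsification, Fine-Grained Complexity
\end{abstract}

\section{Introduction}
\label{sec:intro}

A message-passing graph neural network (GNN) cannot separate two graphs that the Weisfeiler--Lehman test (1-WL) fails to separate \citep{xu2019}. It confuses two triangles with a hexagon, for example. Persistent homology tells these graphs apart, and it has become a common source of additional features.

\citet{yan2025} made such features local. Around every node, or every pair of nodes, they extract a \emph{vicinity graph}, put a \emph{filter function} on its nodes, and pass a vectorization of its \emph{extended persistence diagram} (EPD) to a GNN. They study two questions about this design. What structural information does an EPD contain? Can the filter be learned end to end at an acceptable cost? For the first, they give pairs of graphs that EPDs separate and WL tests do not. For the second, they find that recomputing all the diagrams in every epoch is too slow. They therefore share one filter among all vicinities and replace EPDs by ordinary $0$-dimensional diagrams, and they report that the cost can still be prohibitive.

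We show that one structural fact governs both questions. The EPD of a connected graph with $n$ nodes and $m$ edges has $m-n+1$ points that describe loops. Say that an edge $uv$ is \emph{critical} if no other path joins $u$ to $v$ through nodes that lie between them in the order of the filter $f$. An edge that is not critical contributes the point $(\max\{f(u),f(v)\},\min\{f(u),f(v)\})$ and has no other effect on the diagram. In a complete graph, for instance, only $n-1$ edges are critical. We prove that no graph has more than $\log_2(n!)$ critical edges.

\myparagraph{Expressiveness.} Up to $O(n\log n)$ points, an EPD is thus a list of pairs of filter values on edges, and one round of message passing produces that list. Two filtered graphs that 1-WL cannot separate have EPDs that differ in $O(n\log n)$ points, however dense the graphs are. We construct pairs that attain this order.

\myparagraph{Learnability.} To compute a diagram, it is enough to find the critical edges and process the sparse graph they form. We find the critical edges of all vicinity graphs at once, in less time than it takes to write those graphs down. The same method evaluates persistence images and their gradients with respect to the filter. Table~\ref{tab:results} lists the running times.

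\begin{table}[ht]
\centering
\caption{Time to compute EPDs, with $n^{o(1)}$ factors omitted in the last three rows. Those rows concern all $n$ vicinity graphs, of any radius, in a dense graph. Here $\omega<2.372$ and $\mu<0.528$ are matrix multiplication exponents.}
\label{tab:results}
\smallskip
\begin{tabular}{llll}
\toprule
Task & Previous & This paper & Hardness\\
\midrule
One diagram & $O(m\log n)$ & $O(m+n\log n)$ & optimal with comparisons\\
Arbitrary filters & $n^3$ & $n^{(3+\omega)/2}$ & equivalent to a gated product\\
One shared filter & $n^3$ & $n^{2+\mu}$ & computes minimum witnesses\\
Hop distance & $n^3$ & $n^{\omega}$ & counts triangles\\
\bottomrule
\end{tabular}
\end{table}

We make three contributions.
\begin{itemize}
\item We decompose every EPD into the diagram of a sparse subgraph and a list of edge values, with a sharp bound on the subgraph (Theorem~\ref{th:core}). This determines, within a factor of $2+o(1)$, in how many points the diagrams of 1-WL-equivalent graphs can differ (Theorem~\ref{th:wl}).
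\item We give an optimal algorithm for the extended persistence of a graph (Theorem~\ref{th:one}). An EPD turns out to cost no more, asymptotically, than an ordinary $0$-dimensional diagram.
\item We prove that the forward and backward passes through all localized EPDs are equivalent to a message-passing primitive that involves no topology (Theorem~\ref{th:equiv}). Subcubic algorithms follow (Theorem~\ref{th:all}), and we complement them with hardness reductions (Theorem~\ref{th:hard}).
\end{itemize}

\myparagraph{Outline.} Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:pre} fixes the definitions. Section~\ref{sec:main} presents the results and proves the structural ones. The algorithms are analyzed in the appendices.

\section{Related Works}
\label{sec:related}

\subsection{Learning with persistent homology}

Persistence diagrams of whole graphs have been used for classification with fixed filters \citep{carriere2020} and with learned ones \citep{hofer2020,horn2022,zhang2022}. The localized version was introduced by \citet{zhao2020} and \citet{yan2021} and developed by \citet{yan2025}. Work on expressive power asks whether two given graphs receive different diagrams \citep{horn2022,ballester2023,immonen2023,yan2025}. We ask how large the difference can be. To avoid the cost of localized EPDs, \citet{yan2022} train a GNN to predict one persistence point per edge and validate it empirically. Theorem~\ref{th:core} gives a worst-case guarantee for the simplest predictor of this kind, which copies the two filter values.

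\subsection{Computing extended persistence on graphs}

Extended persistence is due to \citet{agarwal2006} and \citet{cohensteiner2009}. On a graph it can be computed in $O(m\log n)$ time with mergeable trees \citep{georgiadis2011} or link-cut trees \citep{zhang2022,dey2023}. We know of no better earlier bound, and of no earlier worst-case improvement over treating the vicinity graphs separately. Our sweep in Appendix~\ref{app:one} merges tree paths as \citet{agarwal2006} do. Its use of finger search, and the way searches are charged to growing subtrees, adapt \citet{georgiadis2011}. They spend logarithmic time on each merge, whereas we perform all merges at one node together.

Critical edges are close in spirit to two existing notions. \citet{luo2024} delete edges of a poset-filtered graph that do not affect its $0$-dimensional homology, and the apparent pairs of \citet{bauer2021} are persistence pairs that can be read off without reduction. What is new here is the bound on the number of edges that remain, together with a way of finding them without visiting the others.

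\subsection{Sampling, sketching and matrix products}

We use several standard techniques: minima of random priorities over nested sets \citep{cohen1997}, the sampling argument of \citet{karger1995}, linear sketches of neighborhoods \citep{ahn2012}, the recovery of degenerate graphs from power sums \citep{becker2011}, and the bucketing methods for dominance and minimum witness products \citep{matousek1991,czumaj2007}.

The closest algorithmic result is that of \citet{nogler2026}, who compute the connected components of $n$ induced subgraphs in matrix multiplication time. Our hop-distance bound is a short reduction to the spanning forest version of their problem. General filters need more, because each of the $n$ diagrams then depends on the components of $\Theta(n^2)$ induced subgraphs.

\section{Preliminaries}
\label{sec:pre}

\subsection{Extended Persistent Homology}

Let $G=(V,E)$ be a finite simple graph and let $f:V\to\mathbb{R}$ be a filter. The \emph{window} $G[s,t]$ is the subgraph induced by the nodes with $s\le f\le t$. The window of an edge is the smallest window that contains it. The sublevel and superlevel graphs are $G_t=G[-\infty,t]$ and $G^s=G[s,\infty]$. With coefficients in any field, the extended persistence module is
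\[
0\to\cdots\to\homo_*(G_t)\to\cdots\to\homo_*(G)\to\cdots\to\homo_*(G,G^s)\to\cdots\to0,
\]
where $t$ increases and then $s$ decreases \citep{cohensteiner2009}. The EPD $\Dg(G,f)$ is the multiset of its birth--death pairs $(b,d)$, each marked with one of four types. Ordinary points record merges of sublevel components, and relative points record merges of superlevel components. Each component of $G$ gives one point formed by its extreme values. The remaining points are the \emph{loop points}, which are born in degree one in the first half of the module and die in the second half. We keep loop points with $b=d$. Two standard facts suffice for this paper.
\begin{enumerate}
\item[(P1)] The points of the first three types depend only on the node sets of the components of the graphs $G_t$ and $G^s$. There are at most $2n$ of them, and union--find computes them in $O(m+n\log n)$ time.
\item[(P2)] The number of loop points with $b\le t$ and $d\ge s$ is the first Betti number $\beta_1(G[s,t])$.
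\end{enumerate}
For (P2), note that this number is the dimension of the kernel of $\homo_1(G_t)\to\homo_1(G,G^s)$. The kernel consists of the cycles supported in both $G_t$ and $G^s$.

An \emph{ordered graph} has $V=\{1,\dots,n\}$ and $f(v)=v$. Any filtered graph becomes ordered if we sort its nodes, breaking ties arbitrarily. Its diagram is recovered by applying $f$ to the coordinates and discarding ordinary and relative points that land on the diagonal. Algorithms report each point as a pair of nodes.

\subsection{Persistence Image and Other Readouts}

A \emph{readout} is a function $\Phi(D)=\sum_{(b,d)\in D}\varphi(b,d)$, where $\varphi$ may depend on the type of the point. It is \emph{polynomial} if, for each type, $\varphi$ is a polynomial of degree polylogarithmic in $n$.

Each pixel of a persistence image \citep{adams2017} is a readout. In the setting of \citet{yan2025}, the filter takes values in $[0,1]$, the grid and bandwidth are fixed, and $\varphi$ is the persistence of the point times the mass of a Gaussian on the pixel. For each type, this is an entire function of $(b,d)$. A Taylor polynomial of degree $O(\log n)$ therefore approximates it and its gradient on $[0,1]^2$ within $n^{-c}$, for any fixed $c$. Exact results for polynomial readouts thus give persistence images and their gradients to any inverse polynomial accuracy.

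\subsection{Model of Computation}

We use a word RAM with $\Theta(\log n)$-bit words. In Section~\ref{subsec:all}, filter values, coefficients and matrix entries are fixed-point numbers with polylogarithmically many bits, which we scale to integers. The notation $\Ot$ hides polylogarithmic factors. \emph{With high probability} means with probability $1-O(n^{-c})$ for any prescribed $c$.

Let $\omega(1,x,1)$ be the exponent of multiplying an $n\times n^x$ matrix by an $n^x\times n$ matrix. It does not change when the three dimensions are permuted. Put $\omega=\omega(1,1,1)$, and let $\mu$ solve $\omega(1,\mu,1)=1+2\mu$. We quote the bounds $\omega<2.372$, $\mu<0.528$ and $\omega(1,2,1)<3.251$ of \citet{vxxz2024}. Later improvements, such as the bound $\omega\le9/4$ announced by \citet{openai2026}, can be substituted throughout.

\section{Localized Topological Features through Critical Edges}
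\label{sec:main}

The \emph{vicinity graph} of radius $k$ of a node is induced by the nodes within $k$ hops of it. For a pair of nodes, one intersects the two node sets \citep{yan2025}. Sections~\ref{subsec:structure} and~\ref{subsec:one} apply to any single vicinity graph with any filter. Section~\ref{subsec:all} treats all of them together.

\subsection{Structural information in an EPD}
\label{subsec:structure}

For an edge $uv$, let $\pt(uv)=(\max\{f(u),f(v)\},\min\{f(u),f(v)\})$, regarded as a loop point. For a graph or an edge set $F$, let $\Pt(F)$ be the multiset of the points of its edges. A spanning subgraph $H\subseteq G$ is a \emph{certificate} for $f$ if the ends of every edge of $G$ are joined in $H$ within the window of that edge. Equivalently, $H$ and $G$ have the same components in every window.

\begin{lemma}
\label{lem:decomp}
If $H$ is a certificate, then $\Dg(G,f)=\Dg(H,f)+\Pt(E(G)\setminus E(H))$ as multisets.
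\end{lemma}

\begin{proof}
By (P1), the two diagrams agree outside their loop points. In any window, $G$ and $H$ have the same nodes and components. Hence $\beta_1(G[s,t])-\beta_1(H[s,t])$ is the number of deleted edges in the window. These are the deleted edges whose points satisfy $b\le t$ and $d\ge s$. A finite multiset in the plane is determined by its counts in such quadrants, so (P2) finishes the proof.
\end{proof}

In an ordered graph, an edge $uv$ with $u<v$ has \emph{length} $v-u$. It is \emph{critical} if it is a bridge of $G[u,v]$. Let $\crit(G)$ be the spanning subgraph of critical edges.

\begin{lemma}
\label{lem:crit}
In an ordered graph $G$, the subgraph $\crit(G)$ is a certificate and is contained in every certificate. If $H$ is a certificate, then $\crit(H)=\crit(G)$.
\end{lemma}

\begin{proof}
The ends of a noncritical edge are joined within its window by other edges, and these are strictly shorter. Induction on length shows that $\crit(G)$ is a certificate. A critical edge is the only path between its ends in its window, so every certificate contains it. Finally, $\crit(H)$ is a certificate of $G$ and $\crit(G)$ is a certificate of $H$, so each contains the other.
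\end{proof}

\begin{theorem}
\label{th:core}
For every graph $G$ with $n$ nodes and every filter $f$, there is a certificate $H$ with at most $\log_2(n!)$ edges. In particular,
\[
\Dg(G,f)=\Dg(H,f)+\Pt(E(G)\setminus E(H)).
\]
The bound is asymptotically sharp. There are ordered graphs with $n\log_2n-O(n\log\log n)$ edges $e$ that lie in every certificate and for which $\pt(e)$ is not a loop point of the diagram.
\end{theorem}

\begin{proof}
Sort the nodes by $f$. A certificate for the resulting order is also a certificate for $f$, so it suffices to count the critical edges of an ordered graph. For $u\le v$, let $L(u,v)$ and $R(u,v)$ be the numbers of nodes in the components of $u$ and of $v$ in $G[u,v]$. For $u<v$, put
\[
\gamma(u,v)=\frac{L(u,v)}{L(u,v-1)}\cdot\frac{R(u,v)}{R(u+1,v)}\ \ge\ 1 .
\]
Suppose that $uv$ is critical. The component of $u$ in $G[u,v-1]$ and the component of $v$ in $G[u+1,v]$ are disjoint, since otherwise $u$ and $v$ would be joined in $G[u,v]$ without the edge $uv$. Let their sizes be $x$ and $y$. They lie in one component of $G[u,v]$, so $\gamma(u,v)\ge(x+y)^2/(xy)\ge4$. The product of all the $\gamma(u,v)$ telescopes, which gives
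\[
4^{|E(\crit(G))|}\ \le\ \prod_{u<v}\gamma(u,v)\ =\ \prod_uL(u,n)\prod_vR(1,v)\ \le\ (n!)^2 .
\]

For sharpness, let $\Gamma(n,k)$ be the ordered graph on $n$ nodes with all \emph{short} edges, of lengths $2^k$ and $2^{k+1}$, and all \emph{long} edges, of lengths $2^{k+2}-2^i$ for $0\le i<k$. The length $2^{k+2}-2^i$ is not divisible by $2^{i+1}$, while every smaller length in the graph is. So the ends of a long edge cannot be joined by shorter edges, and every long edge is critical. There are at least $k(n-2^{k+2})$ long edges. For $k=\lfloor\log_2(n/\log_2n)\rfloor$, this is $n\log_2n-O(n\log\log n)$.

Finally, let $uv$ be critical with $u<v$, and write $Z$ for the cycle space. By (P2) and inclusion--exclusion, the multiplicity of the loop point $(v,u)$ is the dimension of
\[
Z(G[u,v])\big/\bigl(Z(G[u+1,v])+Z(G[u,v-1])\bigr).
\]
No simple cycle contains both ends of a bridge, so this quotient is zero.
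\end{proof}

For any readout, the decomposition reads
\begin{equation}
\label{eq:readout}
\Phi(\Dg(G,f))=\Phi(\Pt(G))+\Phi(\Dg(H,f))-\Phi(\Pt(H)).
\end{equation}
The first term is a sum over edges of a function of the two filter values. One message-passing layer with sum pooling computes it. The other two terms involve at most $2\log_2(n!)+2n$ points. If $\varphi$ is bounded and we normalize by the number of edges, they contribute $O((\log n)/\bar d)$, where $\bar d$ is the average degree. On a dense vicinity graph, the part of a persistence image that lies beyond message passing is therefore a lower-order term. The next theorem shows that our count of exceptional points is of the right order, even against message passing of unlimited depth.

\begin{theorem}
\label{th:wl}
Suppose that 1-WL, with the filter values as initial colors, does not separate two filtered graphs with $n$ nodes. Then their EPDs become equal after at most $2\log_2(n!)+2n$ points are deleted from each. For infinitely many $n$, there is such a pair in which $(1-o(1))\,n\log_2n$ points must be deleted from one of the diagrams.
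\end{theorem}

\begin{proof}
Call the graphs $G$ and $G'$, and take certificates $H$ and $H'$ from Theorem~\ref{th:core}. One round of 1-WL determines the multiset of edge points, so $\Pt(G)=\Pt(G')$. By Lemma~\ref{lem:decomp},
\[
\Dg(G)-\Dg(G')=\bigl(\Dg(H)+\Pt(H')\bigr)-\bigl(\Dg(H')+\Pt(H)\bigr).
\]
Each bracket has at most $2\log_2(n!)+2n$ points.

For the second claim, let $\Gamma=\Gamma(k2^k,k)$ and $n=k^22^k$. Both graphs have nodes $(u,i)$, with $u\in V(\Gamma)$ and $i\in\mathbb{Z}_k$, and filter $f(u,i)=u$. In $G$, each edge $uv$ of $\Gamma$ gives the edges $(u,i)(v,i)$. The graph $G'$ is the same, except that an edge with $v-u=2^{k+1}$ gives the edges $(u,i)(v,i+1)$. Both are $k$-sheeted covers of $\Gamma$, so 1-WL does not separate them.

Let $uv$ be a long edge with $u<v$. The graph $G$ consists of $k$ copies of $\Gamma$, so it has no loop point at $(v,u)$. In $G'$, each triangle $\{w,w+2^k,w+2^{k+1}\}$ lifts to a single cycle. The triangles with $w=u$ and $w=v-2^{k+1}$ lie in the window of $uv$. Their lifts connect all the nodes above $u$, and all the nodes above $v$. Deleting all but one lift of every long edge thus leaves a certificate of $G'$. By Lemma~\ref{lem:decomp}, $G'$ has at least $k-1$ loop points at $(v,u)$. The total over all long edges is at least $(k-1)k(k-4)2^k=(1-o(1))\,n\log_2n$.
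\end{proof}

\subsection{An optimal algorithm for one diagram}
\label{subsec:one}

The proof of Theorem~\ref{th:core} charges critical edges to the growth of components. The same growth can pay for all the data structure work in a sweep, which leaves constant time per edge.

\begin{theorem}
\label{th:one}
The EPD of a filtered graph, and the critical edges for the sorted order, can be computed by a Las Vegas algorithm in expected time $O(m+n\log n)$. This is optimal among algorithms that access the filter by comparisons.
\end{theorem}

The proof is in Appendix~\ref{app:one}. The $\Omega(n\log n)$ lower bound already holds for the ordinary $0$-dimensional diagram of a tree.

\subsection{End-to-end learning in subcubic time}
\label{subsec:all}

In a dense graph, the $n$ vicinity graphs can have $\Theta(n^3)$ edges in total, and their diagrams can have as many distinct points. Theorem~\ref{th:core} provides an exact description of size $O(n^2\log n)$, and learning requires only readouts and their gradients. This leads to the following problem.

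\myparagraph{Task.} An instance of \emph{localized persistence} consists of a graph $G$ with $n$ nodes, node sets $S_1,\dots,S_q$ with $q\le n^2$, a filter $f_r$ on each $S_r$, and a polynomial readout $\Phi$. Write $G[S_r]$ for the induced subgraph. For each $r$, the output consists of
\begin{itemize}
\item a certificate $H_r$ of $(G[S_r],f_r)$ with at most $\log_2(n!)$ edges, and $\Dg(H_r,f_r)$;
\item the value $\Phi(\Dg(G[S_r],f_r))$ and, if $f_r$ is injective, its gradient with respect to $f_r$.
\end{itemize}
The gradient exists because the pairing of nodes depends only on the order of the filter values. Node classification corresponds to $q=n$, and link prediction on all pairs to $q\le n^2$.

We compare this task with a primitive that contains no topology. Given an $n\times n$ zero--one matrix $A$ and $q\times n$ integer matrices $X,P,Q$, their \emph{gated product} is
\begin{equation}
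\label{eq:gate}
Y[r,u]=\sum_vA[u,v]\;X[r,v]\;\one\{P[r,v]\le Q[r,u]\}.
\end{equation}
This is one round of sum aggregation on each of $q$ rooted copies of a graph. A message is delivered if a feature of the sender is at most a feature of the receiver. The gated product is a weighted counting version of the Boolean $(\min,+)$ product; see \citet{sheffield2026}.

\begin{theorem}
\label{th:equiv}
Localized persistence can be solved, with high probability, by polylogarithmically many gated products with the same $q$ and $n$, and $\Ot(qn+n^2)$ further time. Conversely, a gated product can be computed from polylogarithmically many instances of localized persistence with $q$ node sets and $2n$ nodes, and the same further time.
\end{theorem}

The proof, in Appendix~\ref{app:equiv}, builds certificates for random subgraphs of doubling density. By Theorem~\ref{th:core}, the edges that must be added at each stage form a graph of degeneracy $O(\log n)$. The difficulty is to locate them, since each is defined by connectivity in its own window. We attach to every node $u$ a step function $h_u$ with $O(\log n)$ pieces, so that an edge $uv$ must be added exactly when $h_u(v)-h_v(u)\neq0$. In a linear sketch the two terms separate, and each becomes a short sum of gated products.

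\begin{theorem}
\label{th:all}
For $q=n$, the following hold with high probability.
\begin{enumerate}
\item[(i)] Localized persistence can be solved in time $n^{(3+\omega)/2+o(1)}$.
\item[(ii)] If all $f_r$ are restrictions of one filter, it can be solved in time $n^{2+\mu+o(1)}$.
\item[(iii)] If each $f_r$ is integer-valued and changes by at most a constant along edges, the complete diagrams, listed with multiplicities, can be computed in time $n^{\omega+o(1)}$. For $q=n^2$, the time is $n^{\omega(1,2,1)+o(1)}$.
\end{enumerate}
\end{theorem}

The three cases cover the filters used in the models of \citet{yan2025}. Part (i) applies to curvature-weighted distances and heat kernel signatures once their values are given. It also applies to a separate learned filter for every root. Part (ii) is the topological step of their end-to-end model, with extended persistence restored. Part (iii) applies to $d(u,\cdot)$ and $d(u,\cdot)+d(v,\cdot)$, where $d$ is the hop distance in $G$. These distances, and hence the vicinities, are computable within the same time \citep{seidel1995}. In (i) and (ii), all pairs of nodes can be handled in $n$ batches, in truly subquartic time.

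There is also a gain on sparse graphs at radius one, where the vicinity graphs can have total size $\Theta(m^{3/2})$.

\begin{corollary}
\label{cor:sparse}
Let $\tau$ be the exponent in one of the three cases for $q=n$. For the radius-one vicinity graphs of a graph with $m$ edges and no isolated nodes, the same output can be computed in time $m^{2\tau/(\tau+1)+o(1)}=O(m^{1.46})$.
\end{corollary}

Theorem~\ref{th:all} and the corollary are proved in Appendix~\ref{app:all}. By Theorem~\ref{th:equiv}, the true exponent of case (i) is that of the gated product. The other cases contain well-studied problems. Recall that the \emph{minimum witness product} of zero--one matrices $B$ and $C$ has entries $\min\{k:B_{ik}=C_{kj}=1\}$.

\begin{theorem}
\label{th:hard}
Consider vicinity graphs of radius one. With one shared filter, their ordinary $0$-dimensional diagrams in a graph with $3n+1$ nodes give the minimum witness product of two $n\times n$ matrices. With hop distances, the EPDs of nodes give the number of triangles at each node, and the EPDs and sizes of the vicinity graphs of pairs give the number of $4$-cliques at each edge.
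\end{theorem}

The proof is in Appendix~\ref{app:hard}. The exponents in (ii) and (iii) equal the classical ones for minimum witnesses \citep{czumaj2007}, triangles, and $4$-cliques \citep{eisenbrand2004}. Recent preprints speed up some products of this kind \citep{minmax2026,dual2027}, so we do not claim that the exponents in (i) and (ii) are final.

\section{Conclusion}

Beyond the filter values on its edges, the extended persistence of a graph is carried by at most $\log_2(n!)$ critical edges. This bounds how much a diagram can add to message passing. It also leads to an optimal algorithm for one diagram and to subcubic forward and backward passes for all localized diagrams.

Our results are asymptotic, and we report no experiments. The subcubic algorithms are Monte Carlo and rely on fast matrix multiplication. They give no polynomial gain for very sparse graphs at large radius. Equation~\eqref{eq:readout} also suggests a change to test in practice: giving a network the edge term and the sparse correction as separate features, so that the first does not hide the second.

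\appendix

\section{Proof of Theorem~\ref{th:one}}
\label{app:one}

\begin{recall}{th:one}
The EPD of a filtered graph, and the critical edges for the sorted order, can be computed by a Las Vegas algorithm in expected time $O(m+n\log n)$. This is optimal among algorithms that access the filter by comparisons.
\end{recall}

\begin{proof}
After sorting, $G$ is ordered. By (P1), only the loop points and critical edges remain to be found. We use two known data structures.
\begin{itemize}
\item A finger search tree stores a sorted list. It inserts or deletes at a given position in $O(1)$ amortized time. It searches from a given element to a position $d$ places away in $O(1+\log(1+d))$ time \citep{huddleston1982}.
\item A set of $k$ integers, each of $w$ bits, can be maintained under insertion, deletion, predecessor and successor queries in time $O(1+\log k/\log w)$ per operation, where $w$ is the word size \citep{patrascu2014}. This is constant time when $k=O(\log n)$.
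\end{itemize}
Assign priorities to the nodes by a uniformly random permutation $\pi$. Along any fixed increasing chain of node sets, the number of distinct minima of $\pi$ is at most the number of records in a random permutation. The latter is a sum of independent Bernoulli variables with means $1,1/2,\dots,1/n$. It is therefore $O(\log n)$, both in expectation and with high probability. We call this the \emph{record bound}.

\myparagraph{The forest.} For $a\le v$, let $K_a(v)$ be the node set of the component of $v$ in $G[a,v]$. Define a forest $T_a$ on $\{a,\dots,n\}$ in which the parent of $v$ is the smallest node above $v$ that is adjacent to $K_a(v)$. A root has parent $\infty$. The subtree of $v$ is $K_a(v)$. The components of $G[a,b]$ are the sets $K_a(x)$ such that $x\le b$ and the parent of $x$ exceeds $b$.

We build $T_a$ from $T_{a+1}$ for $a=n,\dots,1$. Fix $a$, and write $p(x)$ for the parent in $T_{a+1}$. Let $N$ be the set of neighbors of $a$ above $a$. Let $U$ be the union of their paths to the roots of $T_{a+1}$, so that $x\in U$ exactly when $K_{a+1}(x)$ meets $N$. The component of $a$ in $G[a,b]$ is
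\[
C(b)=\{a\}\cup\bigcup_{x\in U,\ x\le b}K_{a+1}(x).
\]
Thus $K_a(v)=C(v)$ for $v\in U$, while nodes outside $U$ keep their subtrees and parents. In $T_a$, the set $\{a\}\cup U$, in increasing order, is the path from $a$ to its root.

For $v\in U$, let $c(v)$ be the number of its children in $T_{a+1}$ that lie in $U$. By (P2), the number of loop points $(v,a)$ with $v\le b$ is $\beta_1(G[a,b])-\beta_1(G[a+1,b])$. This equals $|\{v\in N:v\le b\}|$ minus the number of components of $G[a+1,b]$ that meet $N$. Taking differences in $b$, we see that $(v,a)$ has multiplicity
\begin{equation}
\label{eq:mult}
\one\{v\in N\}+c(v)-1\qquad\text{for }v\in U,
\end{equation}
and multiplicity zero otherwise. For $v\in N$, the edge $av$ is critical exactly when $a$ has no other neighbor in $K_{a+1}(v)$, that is, when $c(v)=0$.

\myparagraph{Strands.} The \emph{label} of a node is the least priority in its subtree. The nodes with a given label form an upward path, which starts at the node having that priority. We call this path a \emph{strand}. Each node stores its label. Each strand is kept in a finger search tree, with pointers to its top node and to its \emph{exit}, the parent of its top node. Below, $\ell(x)$ is the label in $T_{a+1}$. Step $a$ has four phases.

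\emph{Phase 1: climb.} For each $v\in N$ in turn, make an \emph{arrival} at $v$. When a strand receives its first arrival in this step, call it \emph{touched} and immediately make an arrival at its exit, if it has one. Let $e(\sigma)$ be the lowest node with an arrival in a touched strand $\sigma$. The touched strands are those that meet $U$, and $U\cap\sigma=\{x\in\sigma:x\ge e(\sigma)\}$.

The number of arrivals at $v\in U\cap\sigma$ is $\one\{v\in N\}$ plus the number of children of $v$ in $U\setminus\sigma$. The node $v$ has a child in $U\cap\sigma$ unless $v=e(\sigma)$. By \eqref{eq:mult}, we may therefore set aside one arrival at each $e(\sigma)$ and output $(v,a)$ for every other arrival at a node $v$. The edge $av$ is critical exactly when $v\in N$ has a single arrival and equals $e(\sigma)$ for its strand.

\emph{Phase 2: compute the new labels.} The function
\[
\lambda(b)=\min_{x\in C(b)}\pi(x)=\min\bigl(\{\pi(a)\}\cup\{\ell(x):x\le b,\ x\text{ has an arrival}\}\bigr)
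\]
is nonincreasing, and the new label of $x\in\{a\}\cup U$ is $\lambda(x)$. We store its breakpoints in the predecessor structure and process the arrivals in the order they occurred. An arrival at $x$ that lowers the current value at $x$ becomes a breakpoint, and we delete the breakpoints that it makes obsolete. This takes $O(1)$ amortized operations per arrival.

The structure stays small. Consider the moment just after the climb from the $i$-th node of $N$ arrives at $x$. Let $U'$ be the union of the root paths of the first $i-1$ nodes of $N$ and the path from the $i$-th node to $x$. The current function is the minimum of $\pi$ on the chain obtained from $C(\cdot)$ by replacing $U$ with $U'$. This chain is determined by $(a,i,x)$ and does not depend on $\pi$. By the record bound and a union bound over at most $n^3$ triples, there are always $O(\log n)$ breakpoints with high probability. Each operation then takes constant time. The failure event contributes negligibly to the expectation, since the algorithm always runs in polynomial time.

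\emph{Phase 3: move nodes.} A node $x\in U$ \emph{moves} if $\lambda(x)<\ell(x)$. In each touched strand, the moving nodes form a top segment. Delete them by scanning from the top, and record their old parents. Create the strand $\{a\}$. Then insert each moving node $x$ into the strand with label $\lambda(x)$, handling $p(x)$ first if it also moves. The target strand is nonempty, because it contains the node with priority $\lambda(x)$.

Start the search at $p(x)$ if that node exists and has the same new label as $x$. Otherwise, start at the current top of the target strand. Any node of the target strand above $x$ is an ancestor of $x$ in $T_a$, so it lies in $U$. In the second case it also lies below $p(x)$, because $\lambda$ is nonincreasing. In both cases, the search passes only over nodes of
\[
Y(x)=\{y\in U:x<y<p(x)\}
\]
that have new label $\lambda(x)$. Let $d(x)$ be the number of such nodes.

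\emph{Phase 4: update the exits.} If the label of a strand is a value of $\lambda$, its new exit is the next breakpoint of $\lambda$, if there is one. Any other touched strand $\sigma$ has lost all of $U\cap\sigma$. Its remainder, if nonempty, has exit $e(\sigma)$. Untouched strands do not change.

\myparagraph{Running time.} Each touched strand loses a node or supplies a value of $\lambda$. Apart from the finger searches, step $a$ thus takes expected time $O(|N|+\log n)$, plus $O(1)$ per move. For $x\in U$, put
\[
s(x)=|K_{a+1}(x)|,\qquad s'(x)=|K_a(x)|,\qquad g(x)=\ln\frac{s'(x)}{s(x)} .
\]
These numbers do not depend on $\pi$. Over the whole sweep, the values $g(x)$ of one node sum to at most $\ln n$. It suffices to show that the moves and searches of step $a$ have expected cost $O(\sum_{x\in U}g(x))$.

The node $x$ moves with probability $1-s(x)/s'(x)\le g(x)$. To bound its search, let $s^*(x)$ be the size of the subtree of the top node of its strand in $T_a$. For $0<z\le1$, we have $\ln(1+d)\le zd+\ln(1/z)$, because $\ln(z(1+d))\le z(1+d)-1$. Taking $z=s(x)/s^*(x)$ gives
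\begin{equation}
\label{eq:search}
\ln(1+d(x))\ \le\ \sum_{y\in Y(x)}\frac{s(x)}{s'(y)}\ +\ g(x)\ +\ \ln\frac{s^*(x)}{s'(x)} .
\end{equation}
Fix $y\in U$. The sets $K_{a+1}(x)$ with $y\in Y(x)$ are distinct components of $G[a+1,y]$. They differ from $K_{a+1}(y)$ and lie in $K_a(y)$. Hence the first terms in \eqref{eq:search} sum to at most $\sum_{y\in U}(1-s(y)/s'(y))\le\sum_{y\in U}g(y)$.

For the last term, fix $t>1$. Let $y$ be the lowest ancestor of $x$ in $T_a$ with $s'(y)\ge t\,s'(x)$. We have $s^*(x)\ge t\,s'(x)$ only if $y$ exists and the minimum of $\pi$ on $K_a(y)$ is attained in $K_a(x)$. This has probability at most $1/t$. It is independent of the relative order of the priorities in $K_a(x)$, which decides whether $x$ moves. Conditional on a move, the last term therefore has expectation at most $\int_1^\infty t^{-2}\,dt=1$. Its expected contribution is at most $g(x)$. This proves the upper bound.

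\myparagraph{Lower bound.} A diagram has at least $m-n$ loop points. For the other term, take a tree with center $z$ and $k$ legs $z$--$x_i$--$y_i$. Given a permutation $\rho$, put $f(z)=0$, $f(x_{\rho(j)})=j$ and $f(y_{\rho(j)})=-j$. The ordinary diagram pairs $z$ with $x_{\rho(1)}$, and pairs $y_{\rho(j-1)}$ with $x_{\rho(j)}$ for $j\ge2$. The output determines $\rho$. Any algorithm that is always correct thus makes at least $\log_2(k!)$ binary comparisons on average over $\rho$.
\end{proof}

The sweep also provides the step functions that we need next.

\begin{lemma}
\label{lem:labels}
Given an ordered graph $H$ on $n$ nodes, one can compute functions $h_u:\{1,\dots,n\}\to\{1,\dots,n\}$ such that, for all $u<v$,
\[
h_u(v)=h_v(u)\quad\Longleftrightarrow\quad u\text{ and }v\text{ are connected in }H[u,v].
\]
With high probability, each $h_u$ is constant on $O(\log n)$ intervals that cover its domain, and the time is $\Ot(n+|E(H)|)$.
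\end{lemma}

\begin{proof}
Let $h_u(v)$ be the least priority in the component of $u$ in the window with ends $u$ and $v$. The equivalence holds because priorities are distinct. For $v\ge u$, this is the function $\lambda$ of step $u$. For $v<u$, it is the label of $u$ in $T_v$, so its breakpoints are the steps at which $u$ moves. The record bound applies to both halves. When it holds, the sweep makes $O(n\log n)$ moves, and each search takes $O(\log n)$ time.
\end{proof}

\section{Proof of Theorem~\ref{th:equiv}}
\label{app:equiv}

\begin{recall}{th:equiv}
Localized persistence can be solved, with high probability, by polylogarithmically many gated products with the same $q$ and $n$, and $\Ot(qn+n^2)$ further time. Conversely, a gated product can be computed from polylogarithmically many instances of localized persistence with $q$ node sets and $2n$ nodes, and the same further time.
\end{recall}

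\begin{proof}
For each $r$, choose an order of $V$ that sorts $S_r$ by $f_r$. If the filters are restrictions of one filter, use the same order for all $r$. When discussing one $r$, we identify nodes with their ranks and treat nodes outside $S_r$ as isolated.

Let $G^{(0)}=G$. Obtain $G^{(j+1)}$ from $G^{(j)}$ by keeping each edge independently with probability $1/2$. The same samples serve all $r$. For a suitable $J=O(\log n)$, the graph $G^{(J)}$ has no edges with high probability. We compute $\crit(G^{(j)}[S_r])$ for $j=J-1,\dots,0$.

Fix $j$ and $r$, and suppose that $H=\crit(G^{(j+1)}[S_r])$ is known. Let $F$ be the set of edges $uv$ of $G^{(j)}[S_r]$, with $u<v$, whose ends are not connected in $H[u,v]$. Then $H\cup F$ is a certificate of $G^{(j)}[S_r]$. By Lemma~\ref{lem:crit}, running Theorem~\ref{th:one} on $H\cup F$ gives the desired critical edges. We show that $F$ is sparse and then recover it.

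\myparagraph{The missing edges are sparse on every node set.} Let $\kappa=16C\lceil\log_2n\rceil$ for a large integer constant $C$. We claim that, with high probability, every $W\subseteq S_r$ spans at most $\kappa|W|/2$ edges of $F$.

Condition on $G^{(j)}$ and fix a nonempty $W$. Examine the edges of $G^{(j)}[W]$ in order of nondecreasing length, and reveal whether an edge is kept only when its turn comes. Call an edge \emph{open} if, at its turn, the edges of $G^{(j)}[W]$ kept so far do not join its ends within its window. Every edge of $F$ inside $W$ is open, because $H$ is a certificate of $G^{(j+1)}[S_r]$.

All other edges in the window of an edge are examined before it. An open edge that is kept is therefore critical in $G^{(j+1)}[W]$. By the proof of Theorem~\ref{th:core}, at most $|W|\log_2n$ open edges are kept. Put $t=\kappa|W|/2$. If more than $t$ edges are open, then the first $t$ fair coins tossed for open edges keep at most $t/4$ of them. By Hoeffding's inequality, this has probability at most $e^{-t/8}\le n^{-C|W|}$. A union bound over $W$, $r$ and $j$ proves the claim.

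In particular, $|F|=O(n\log n)$. Moreover, every nonempty subset of $F$ has a node that is incident with at least one and at most $\kappa$ of its edges.

\myparagraph{Sketching the missing edges.} Apply Lemma~\ref{lem:labels} to $H$, with fresh priorities. Let $A$ be the adjacency matrix of $G^{(j)}$. For $u\in S_r$, define
\[
z_u(v)=A[u,v]\,\one\{v\in S_r\}\,\bigl(h_u(v)-h_v(u)\bigr),\qquad
Z_t(u)=\sum_vz_u(v)\,v^t\quad(0\le t<2\kappa).
\]
The support of $z_u$ is exactly the set of neighbors of $u$ in $F$. Write each step function as
\[
h_u(v)=\sum_{i=1}^{I}c_{u,i}\,\one\{\theta_{u,i}\le v\},
\]
with a common $I=O(\log n)$, padding with zero coefficients. Then
\begin{equation}
\label{eq:sketch}
Z_t(u)=\sum_{i=1}^{I}c_{u,i}\sum_{v\in S_r}A[u,v]\,v^t\,\one\{-v\le-\theta_{u,i}\}
\;-\;\sum_{i=1}^{I}\sum_{v\in S_r}A[u,v]\,c_{v,i}\,v^t\,\one\{\theta_{v,i}\le u\}.
\end{equation}
For fixed $i$ and $t$, each inner sum has the form \eqref{eq:gate}. Its message and the left side of its gate depend only on $(r,v)$. The right side of its gate depends only on $(r,u)$, and the graph is common to all $r$. So $4I\kappa=O(\log^2n)$ gated products give all $Z_t(u)$ for all $r$. The numbers involved have $O(\log^2n)$ bits.

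\myparagraph{Recovering the missing edges.} Suppose that a vector has $k\le\kappa$ nonzero entries. Prony's method finds its support from its first $2\kappa$ power sums. The $\kappa\times\kappa$ Hankel matrix of the sums has rank $k$, and a $k\times k$ Hankel system gives the monic polynomial whose roots are the support. Solving this system and finding the integer roots take polylogarithmic time. On any other vector, we let the procedure fail or return at most $\kappa$ arbitrary candidates.

Run this procedure at every $u\in S_r$. Test each candidate $v$ by evaluating $z_u(v)$ directly. If $uv\in F$ has not been found before, record it, subtract its contributions from the sums at $u$ and at $v$, and schedule both nodes for another attempt. Only edges of $F$ are recorded. As long as some edge is missing, some node has between one and $\kappa$ missing edges, and an attempt at that node succeeds. Every node is attempted after the last change to its sums, so all of $F$ is found. There are at most $n+2|F|$ attempts, which take $\Ot(n)$ time.

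Over all $j$, we use $O(\log^3n)$ gated products and $\Ot(qn+n^2)$ further time. We obtain $H_r=\crit(G[S_r])$, and Theorem~\ref{th:one} gives its diagram.

\myparagraph{Readouts and gradients.} The last two terms of \eqref{eq:readout} are explicit sums over $O(n\log n)$ pairs of nodes, so we evaluate and differentiate them directly. The first term is the sum of $\varphi(f_r(v),f_r(u))$ over the edges $uv$ of $G[S_r]$ with $u<v$. Expand $\varphi$ into monomials. The value and all partial derivatives are then obtained in $\Ot(n)$ time from the sums
\[
\sum_{v\in S_r}A[u,v]\,f_r(v)^i\,\one\{v\le u\}
\qquad\text{and}\qquad
\sum_{v\in S_r}A[u,v]\,f_r(v)^i\,\one\{-v\le-u\},
\]
where $A$ is the adjacency matrix of $G$ and $0\le i\le\deg\varphi$. These are polylogarithmically many gated products.

\myparagraph{The converse.} By splitting $X$ according to signs and binary digits, we may assume that its entries are zero or one. Form the bipartite graph with nodes $u$ and $v'$, and with an edge $uv'$ when $A[u,v]=1$. Let $S_r$ consist of all unprimed nodes and the nodes $v'$ with $X[r,v]=1$. By sorting, choose an injective $f_r$ such that $f_r(v')<f_r(u)$ exactly when $P[r,v]\le Q[r,u]$.

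Take $\varphi(b,d)=b-d$ on loop points and $\varphi=0$ on the other types. By \eqref{eq:readout}, the output determines the gradient of $\sum|f_r(u)-f_r(v')|$, summed over the edges induced by $S_r$. Its entry at $u$ is $2Y[r,u]-\deg_r(u)$, where $\deg_r$ is the degree within $S_r$. A second instance, with all primed nodes placed below the unprimed ones, gives $\deg_r(u)$.
\end{proof}

\section{Proofs of Theorem~\ref{th:all} and Corollary~\ref{cor:sparse}}
\label{app:all}

\begin{proof}[Proof of Theorem~\ref{th:all}]
\textbf{Arbitrary filters.} By Theorem~\ref{th:equiv}, it suffices to compute a gated product. We use the bucketing of \citet{matousek1991}. For each $r$, sort the nodes $v$ by $P[r,v]$ and cut the list into blocks of size $s$. For given $(r,u)$, the nodes that pass the gate form a prefix. This prefix consists of whole blocks and fewer than $s$ other nodes.

For each $i\le\lceil n/s\rceil$, multiply the matrix with entries $X[r,v]\,\one\{v\text{ is in block }i\text{ of row }r\}$ by $A^{\mathsf T}$. These products give the contributions of the whole blocks. Add the other nodes directly. The time is $(n/s)\,n^{\omega+o(1)}+\Ot(n^2s)$. Taking $s=\lceil n^{(\omega-1)/2}\rceil$ proves (i).

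\myparagraph{A shared filter.} The ranks are now independent of $r$. In every gate used in the first part of Appendix~\ref{app:equiv}, one side is a rank or its negative. So either $P$ or $Q$ is independent of $r$.

If $P$ is independent of $r$, the blocks are common to all rows. Each of the products above then has dimensions $n\times s\times n$. If $Q$ is independent of $r$, sort the nodes $u$ by $Q$ and cut them into blocks of size $s$. Each pair $(r,v)$ contributes to a suffix of this list, made of whole blocks and fewer than $s$ other nodes. For each block, keep the entries $X[r,v]$ whose suffix contains the block, and multiply by the $s$ corresponding columns of $A^{\mathsf T}$. Add the other contributions directly.

With $s=\lceil n^\mu\rceil$, both cases take time $n^{1-\mu+\omega(1,\mu,1)+o(1)}+\Ot(n^{2+\mu})=n^{2+\mu+o(1)}$. This proves (ii).

\myparagraph{Bounded differences.} We first compute spanning forests of $q$ induced subgraphs by ordinary matrix products; compare \citet{nogler2026}. Run the procedure of Appendix~\ref{app:equiv} with two changes. Let $H$ be a spanning forest of $G^{(j+1)}[S_r]$, and let $h_u$ be the constant function that names the component of $u$. The edges of $G^{(j)}[S_r]$ between different components form a subset of the earlier set $F$. The same sparsity bound and recovery therefore apply. Adding these edges to $H$ and taking a spanning forest completes the stage. No gates remain in \eqref{eq:sketch}, so the cost is that of polylogarithmically many $q\times n\times n$ products.

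Now suppose that $f_r$ changes by at most $D$ along edges, where $D$ is a constant integer. For residues $i,j$ modulo $2D+1$, possibly equal, let $S_r^{ij}$ be the set of nodes of $S_r$ whose value is congruent to $i$ or $j$. Consider an edge whose ends have values $a\equiv i$ and $b\equiv j$. The integers within distance $D$ of $a$ have distinct residues and include $b$. So a neighbor in $S_r^{ij}$ of a node with value $a$ has value $a$ or $b$. The same holds with $a$ and $b$ exchanged. The whole component of the edge in $G[S_r^{ij}]$ thus lies in the window of the edge.

It follows that the union of spanning forests of the $O(D^2)$ graphs $G[S_r^{ij}]$ is a certificate with $O(n)$ edges. Theorem~\ref{th:one} gives its diagram. Multiplying the indicator vectors of the sets $S_r^{jj}$ by the adjacency matrix counts, for every node, its neighbors with each possible value. This gives $\Pt(G[S_r])$ as $O(n)$ points with multiplicities. Lemma~\ref{lem:decomp} then gives the complete diagram. Taking $q=n$ and $q=n^2$ proves (iii).
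\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sparse}]
We split the nodes by degree, following \citet{alon1997}. Call a node \emph{heavy} if its degree exceeds $\Delta$. There are at most $2m/\Delta$ heavy nodes. Every edge of the vicinity graph of $r$ is incident with $r$ or forms a triangle with $r$. The triangles that contain a node that is not heavy can be listed in time $\Ot(m\Delta)$. The edges not yet accounted for are those among the heavy neighbors of a heavy root.

Apply Theorem~\ref{th:all} to these node sets, in the graph induced by the heavy nodes. Adding the listed edges to each resulting certificate gives a certificate of the whole vicinity graph, which we process with Theorem~\ref{th:one}. The edge term in \eqref{eq:readout} and its gradient are additive over the two parts, and so is the multiset of edge points. The time is $\Ot(m\Delta)+(m/\Delta)^{\tau+o(1)}$. Take $\Delta=m^{(\tau-1)/(\tau+1)}$.
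\end{proof}

\section{Proof of Theorem~\ref{th:hard}}
\label{app:hard}

\begin{proof}
Given $B$ and $C$, take nodes $r_i$, $x_k$ and $y_j$ for $1\le i,j,k\le n$, and one more node $z$. Join $r_i$ to $x_k$ if $B_{ik}=1$, and join $x_k$ to $y_j$ if $C_{kj}=1$. Join $z$ to all $x_k$ and all $r_i$, and join every $r_i$ to every $y_j$. Put
\[
f(z)=-n-1,\qquad f(y_j)=-j,\qquad f(x_k)=k,\qquad f(r_i)=n+i .
\]
The vicinity graph of $r_i$ contains $r_i$, $z$, all $y_j$, and the $x_k$ with $B_{ik}=1$. In its sublevel filtration, $y_j$ stays isolated until the first $x_k$ with $B_{ik}=C_{kj}=1$ enters, or until $r_i$ enters if there is no such $k$. It then joins the older component of $z$. So the ordinary point born at $-j$ dies at the minimum witness for $(i,j)$, or at $n+i$ if there is none.

The vicinity graph of a node is a cone over the subgraph induced by its neighbors. Its number of loop points is therefore the number of triangles at the node; that EPDs determine this number was noted by \citet{yan2025}. For an edge $uv$ with set of common neighbors $W$, the vicinity graph of the pair is induced by $W\cup\{u,v\}$. It is connected, and it has $|W|+2$ nodes and $1+2|W|+|E(G[W])|$ edges. Hence it has $|W|+|E(G[W])|$ loop points. The second summand is the number of $4$-cliques that contain $uv$.
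\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Adams et~al.(2017)]{adams2017}
H.~Adams, T.~Emerson, M.~Kirby, R.~Neville, C.~Peterson, P.~Shipman, S.~Chepushtanova, E.~Hanson, F.~Motta, and L.~Ziegelmeier. Persistence images: A stable vector representation of persistent homology. \emph{Journal of Machine Learning Research}, 18, 2017.

\bibitem[Agarwal et~al.(2006)]{agarwal2006}
P.~K. Agarwal, H.~Edelsbrunner, J.~Harer, and Y.~Wang. Extreme elevation on a 2-manifold. \emph{Discrete \& Computational Geometry}, 36, 2006.

\bibitem[Ahn et~al.(2012)]{ahn2012}
K.~J. Ahn, S.~Guha, and A.~McGregor. Analyzing graph structure via linear measurements. In \emph{SODA}, 2012.

\bibitem[Alon et~al.(1997)]{alon1997}
N.~Alon, R.~Yuster, and U.~Zwick. Finding and counting given length cycles. \emph{Algorithmica}, 17, 1997.

\bibitem[arXiv:2612.21213(2026)]{minmax2026}
Faster min max matrix multiplication. Preprint arXiv:2612.21213, 2026.

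\bibitem[arXiv:2612.46974(2027)]{dual2027}
Subquadratic time matrix multiplication data structures beyond the dual exponent, with applications. Preprint arXiv:2612.46974, 2027.

\bibitem[Ballester and Rieck(2023)]{ballester2023}
R.~Ballester and B.~Rieck. On the expressivity of persistent homology in graph learning. arXiv:2302.09826, 2023.

\bibitem[Bauer(2021)]{bauer2021}
U.~Bauer. Ripser: Efficient computation of Vietoris--Rips persistence barcodes. \emph{Journal of Applied and Computational Topology}, 5, 2021.

\bibitem[Becker et~al.(2011)]{becker2011}
F.~Becker, M.~Matamala, N.~Nisse, I.~Rapaport, K.~Suchan, and I.~Todinca. Adding a referee to an interconnection network: What can(not) be computed in one round. In \emph{IPDPS}, 2011.

\bibitem[Carri\`ere et~al.(2020)]{carriere2020}
M.~Carri\`ere, F.~Chazal, Y.~Ike, T.~Lacombe, M.~Royer, and Y.~Umeda. PersLay: A neural network layer for persistence diagrams and new graph topological signatures. In \emph{AISTATS}, 2020.

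\bibitem[Cohen(1997)]{cohen1997}
E.~Cohen. Size-estimation framework with applications to transitive closure and reachability. \emph{Journal of Computer and System Sciences}, 55, 1997.

\bibitem[Cohen-Steiner et~al.(2009)]{cohensteiner2009}
D.~Cohen-Steiner, H.~Edelsbrunner, and J.~Harer. Extending persistence using Poincar\'e and Lefschetz duality. \emph{Foundations of Computational Mathematics}, 9, 2009.

\bibitem[Czumaj et~al.(2007)]{czumaj2007}
A.~Czumaj, M.~Kowaluk, and A.~Lingas. Faster algorithms for finding lowest common ancestors in directed acyclic graphs. \emph{Theoretical Computer Science}, 380, 2007.

\bibitem[Dey et~al.(2023)]{dey2023}
T.~K. Dey, T.~Hou, and S.~Parsa. Revisiting graph persistence for updates and efficiency. arXiv:2302.12796, 2023.

\bibitem[Eisenbrand and Grandoni(2004)]{eisenbrand2004}
F.~Eisenbrand and F.~Grandoni. On the complexity of fixed parameter clique and dominating set. \emph{Theoretical Computer Science}, 326, 2004.

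\bibitem[Georgiadis et~al.(2011)]{georgiadis2011}
L.~Georgiadis, H.~Kaplan, N.~Shafrir, R.~E. Tarjan, and R.~F. Werneck. Data structures for mergeable trees. \emph{ACM Transactions on Algorithms}, 7, 2011.

\bibitem[Hofer et~al.(2020)]{hofer2020}
C.~Hofer, F.~Graf, B.~Rieck, M.~Niethammer, and R.~Kwitt. Graph filtration learning. In \emph{ICML}, 2020.

\bibitem[Horn et~al.(2022)]{horn2022}
M.~Horn, E.~De~Brouwer, M.~Moor, Y.~Moreau, B.~Rieck, and K.~Borgwardt. Topological graph neural networks. In \emph{ICLR}, 2022.

\bibitem[Huddleston and Mehlhorn(1982)]{huddleston1982}
S.~Huddleston and K.~Mehlhorn. A new data structure for representing sorted lists. \emph{Acta Informatica}, 17, 1982.

\bibitem[Immonen et~al.(2023)]{immonen2023}
J.~Immonen, A.~H. Souza, and V.~Garg. Going beyond persistent homology using persistent homology. In \emph{NeurIPS}, 2023.

\bibitem[Karger et~al.(1995)]{karger1995}
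D.~R. Karger, P.~N. Klein, and R.~E. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. \emph{Journal of the ACM}, 42, 1995.

\bibitem[Luo et~al.(2024)]{luo2024}
Y.~Luo, D.~Morozov, and L.~Scoccola. Computing Betti tables and minimal presentations of zero-dimensional persistent homology. arXiv:2410.22242, 2024.

\bibitem[Matou\v{s}ek(1991)]{matousek1991}
J.~Matou\v{s}ek. Computing dominances in $E^n$. \emph{Information Processing Letters}, 38, 1991.

\bibitem[Nogler et~al.(2026)]{nogler2026}
J.~Nogler, A.~Totschnig, and V.~Vassilevska~Williams. Asteroidal triples and friends in (likely necessary) matrix multiplication time. arXiv:2610.22133, 2026.

\bibitem[OpenAI(2026)]{openai2026}
OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

\bibitem[P\u{a}tra\c{s}cu and Thorup(2014)]{patrascu2014}
M.~P\u{a}tra\c{s}cu and M.~Thorup. Dynamic integer sets with optimal rank, select, and predecessor search. In \emph{FOCS}, 2014.

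\bibitem[Seidel(1995)]{seidel1995}
R.~Seidel. On the all-pairs-shortest-path problem in unweighted undirected graphs. \emph{Journal of Computer and System Sciences}, 51, 1995.

\bibitem[Sheffield et~al.(2026)]{sheffield2026}
N.~Sheffield, V.~Vassilevska~Williams, and Z.~Xi. The limits of black-box reductions for all-pairs triangle detection. arXiv:2608.19092, 2026.

\bibitem[Vassilevska~Williams et~al.(2024)]{vxxz2024}
V.~Vassilevska~Williams, Y.~Xu, Z.~Xu, and R.~Zhou. New bounds for matrix multiplication: From alpha to omega. In \emph{SODA}, 2024.

\bibitem[Xu et~al.(2019)]{xu2019}
K.~Xu, W.~Hu, J.~Leskovec, and S.~Jegelka. How powerful are graph neural networks? In \emph{ICLR}, 2019.

\bibitem[Yan et~al.(2021)]{yan2021}
Z.~Yan, T.~Ma, L.~Gao, Z.~Tang, and C.~Chen. Link prediction with persistent homology: An interactive view. In \emph{ICML}, 2021.

\bibitem[Yan et~al.(2022)]{yan2022}
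Z.~Yan, T.~Ma, L.~Gao, Z.~Tang, Y.~Wang, and C.~Chen. Neural approximation of graph topological features. In \emph{NeurIPS}, 2022.

\bibitem[Yan et~al.(2025)]{yan2025}
Z.~Yan, Q.~Zhao, Z.~Ye, T.~Ma, L.~Gao, Z.~Tang, Y.~Wang, and C.~Chen. Enhancing graph representation learning with localized topological features. \emph{Journal of Machine Learning Research}, 26, 2025. arXiv:2501.09178.

\bibitem[Zhang et~al.(2022)]{zhang2022}
S.~Zhang, S.~Mukherjee, and T.~K. Dey. GEFL: Extended filtration learning for graph classification. In \emph{Learning on Graphs Conference}, 2022.

\bibitem[Zhao et~al.(2020)]{zhao2020}
Q.~Zhao, Z.~Ye, C.~Chen, and Y.~Wang. Persistence enhanced graph neural network. In \emph{AISTATS}, 2020.

\end{thebibliography}
\end{document}
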